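# Parametric or Non-Parametric? A Sharp Dimension Threshold for Conditionally Valid Prediction Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction intervals for Random Forests are commonly justified in a regression model with independent errors. Their coverage at a fixed test point is guaranteed only asymptotically, and only if the forest is consistent at that point. Here, for an $s$-Hölder regression function of $p$ features, an interval is built from an arbitrary learner that has finite-sample coverage at every test point and for every error distribution. If $p>2s$ and the error density is regular, its expected length exceeds the oracle length by at most a constant times the sum of the learner's $L_2$-risk and $n^{-2s/(s+p)}$. This remainder is smaller than the minimax risk for estimating the regression function, and it is optimal even when the errors are known to be standard normal. For $s\le p<2s$, the same remainder is attainable under the Gaussian assumption, whereas validity for all error distributions forces a polynomially larger one.

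## 1. Introduction

A practitioner who receives a point prediction usually wants to know how reliable it is for the case at hand. Zhang et al. [1] and Ramosaj [2] studied this question for Random Forests and distinguished four types of coverage, of which types III and IV keep the test point fixed. Their guarantees for these two types are asymptotic and require pointwise consistency. That requirement is serious: with one feature and a fixed node size, as in the software defaults, the forest is inconsistent [3]. In [2], parametric intervals based on Gaussian errors are also compared with non-parametric ones. It is suggested there that dropping the Gaussian assumption may lengthen the interval, and the matter is examined by simulation.

Several lines of research bear on these issues. Algorithmic stability gives coverage without consistency [4, 5], but on average over the test point. With no assumptions at all, coverage at every test point forces uninformative intervals [6, 7]. Asymptotic conditional coverage under independent symmetric errors is shown in [8]. Localized conformal methods [9] now come with finite-sample bounds on the conditional coverage error and on the distance to the oracle [10, 11]. Closest in aim is the work of Hoff [12], who minimizes expected length under a prior guess subject to exact coverage, in models with a complete sufficient statistic. None of these works determines what exact conditional coverage costs when both the regression function and the error distribution are unknown.

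This work determines the order of that cost for $p>2s$. It also shows that, within the range $p\ge s$, the Gaussian assumption improves the exponent exactly when $p<2s$. The resulting intervals benefit from a learner that beats the minimax rate of the class over which coverage is guaranteed. Confidence intervals for a value of the regression function cannot adapt in this way [13, 14].

Three ideas are borrowed. A learner's error is estimated by a quadratic statistic, as for adaptive confidence balls [15]. The lower bounds use Ingster's second-moment calculation [16]. A rough random mean is used to conceal a feature of the noise, as in variance estimation [17].

Section 2 sets up the model and presents the intervals. Section 3 gives the lower bounds, Section 4 treats Random Forests, and Section 5 lists what remains open. All proofs are in the Supplement.

## 2. Model Framework and Conditionally Valid Intervals

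The sample $\mathcal D_n$ consists of iid pairs with
$$Y_i=m(\boldsymbol X_i)+\epsilon_i ,$$
where $\epsilon_i\sim G$ is independent of $\boldsymbol X_i$. The index $0$ denotes an independent test observation. Let $\mathcal G$ be the class of all distributions with mean zero and finite variance, and let $\mathcal N$ be the centered normal family. Fix $\alpha\in(0,1)$, and write $\phi$ for the standard normal density and $z$ for its $(1-\alpha/2)$-quantile.

**Assumptions.** The constants $c_X,s,L$ below are known.

- **(A1)** $\boldsymbol X$ has a density on $[0,1]^p$ with values in $[1/c_X,c_X]$.
- **(A2)** $m\in\Sigma(s,L)$ for some $s>0$. That is, its partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

**Definition 1.** A possibly randomized interval $\mathcal C_n(\boldsymbol x)$ is *type-III valid for* $\mathcal G'\subset\mathcal G$ if
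$$\mathbb P[m(\boldsymbol x)+\epsilon_0\in\mathcal C_n(\boldsymbol x)]\ge1-\alpha$$
for all $\boldsymbol x\in[0,1]^p$, $m\in\Sigma(s,L)$ and $G\in\mathcal G'$. Its *excess length* is
$$\mathcal E_n(m,G)=\mathbb E|\mathcal C_n(\boldsymbol X_0)|-\ell(G),$$
where $\ell(G)$ is the length of a shortest interval of $G$-probability at least $1-\alpha$.

Split the sample into blocks $B_0,\dots,B_7$ of size $N=\lfloor n/8\rfloor$, and assume $N\ge k_0:=\lceil4/\alpha\rceil$. Both constructions use the following ingredients.

*The learner.* Any method $\widehat m$ is trained on $B_0$. Its risk is $\mathcal R_n=\mathbb E(\widehat m(\boldsymbol X_0)-m(\boldsymbol X_0))^2$. Clip $\widehat m$ to $[-L,L]$ and project it onto $\Sigma(s,L)$ in $L_2([0,1]^p)$. Call the result $\widetilde m$, and put $R_i=Y_i-\widetilde m(\boldsymbol X_i)$.

*The default interval.* Let $\mathcal C^{\rm def}=[\min Y_i-2L,\ \max Y_i+2L]$, computed from the first $k_0$ observations of $B_7$.

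*The smoother at resolution $\tau$.* Partition $[0,1]^p$ into cubes of side $h=1/\lceil\tau^{-1/s}\rceil$, and put $k=nh^p$. On each cube, fit a polynomial of degree $\lceil s\rceil-1$ by least squares to the data of one block. Write $w_i(\boldsymbol x)$ for the resulting weights. The block is *admissible* if every cube contains at most $C_0k$ of its points and has a Gram matrix with smallest eigenvalue at least $k/C_0$. The Gram matrix is the unnormalized one for the monomials, in coordinates rescaled to the unit cube, and $C_0$ is a large constant.

### 2.1. Parametric Prediction Intervals

The Gaussian case serves as a benchmark. Take $\tau=n^{-s/(s+p)}$ and put
$$U=\sum_{B_1}w_i(\boldsymbol x)R_i,\qquad \nu=\sum_{B_1}w_i(\boldsymbol x)^2,\qquad \widehat\sigma^2=\frac1N\sum_{B_2}R_i^2 .$$
Let $b=C\tau$ be the known bound on the bias of $U$ from Lemma 1. Define
$$Q=(1-\lambda\nu)\widehat\sigma^2+\lambda(U^2+b^2),\qquad \mathcal C_n^{P}(\boldsymbol x)=\widetilde m(\boldsymbol x)\pm z\sqrt{(1+a)Q},$$
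where $a=K(\tau^2+n^{-1})$. If $B_1$ is not admissible or $n<n_0$, use $\mathcal C^{\rm def}$.

**Proposition 1.** *Assume (A1) and (A2). For suitable constants $\lambda,K,n_0$, the interval $\mathcal C_n^P$ is type-III valid for $\mathcal N$, and*
$$\mathcal E_n(m,N(0,\sigma^2))\le C_\sigma\big(\mathcal R_n+n^{-2s/(s+p)}+n^{-1}\big).$$

The reason for this rate is that type-III coverage is an expectation. A nearly unbiased estimate of the learner's squared error at $\boldsymbol x$ is therefore enough, even though it may be negative. One pays for the variance of this estimate, whereas an upper confidence bound would cost its standard deviation.

### 2.2. Non-Parametric Prediction Intervals

An arbitrary $G$ may have atoms or fine oscillations near an endpoint of the interval. A small error at $\boldsymbol x$ then reduces coverage at first order. The pooled residuals need not reveal this, because the learner's errors elsewhere blur them. The construction therefore measures the blurring and smooths at a slightly larger scale.

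Put
$$\tau=\max\{n^{-s/(s+p)},\ n^{-1/3}\log n\},\qquad q(y)=\frac3{8\pi}\Big(\frac{\sin(y/4)}{y/4}\Big)^4 .$$
The density $q$ has finite variance, and its Fourier transform vanishes outside $[-1,1]$. Write $q_\eta=\eta^{-1}q(\cdot/\eta)$. Choose any $K\ge1$. The constants $K_1,K_2,K_3,a_0,n_0$ are fixed in the proof and depend only on $(\alpha,s,L,p,c_X,K)$.

1. For $j\in\{1,2,5,6\}$, apply the smoother to the values $\arctan R_i$, $i\in B_j$. Subtract the integral of the fit over $[0,1]^p$ and call the result $\widehat d_j$. Put
$$\widehat V=\int\widehat d_1\widehat d_2,\qquad \eta^2=K_1(\widehat V_++\tau^2),\qquad \widehat D(\boldsymbol x)=\widehat d_5(\boldsymbol x)\widehat d_6(\boldsymbol x).$$
2. Let $\widehat f=N^{-1}\sum_{B_3}q_\eta(\cdot-R_i)$. Let $[u,v]$ be the leftmost shortest interval of $\widehat f$-mass $1-\alpha$.
3. Put $\widehat\pi=N^{-1}\sum_{B_4}\int_u^vq_\eta(y-R_i)\,dy$ and
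$$S=1-\alpha-\widehat\pi+K_2\widehat D(\boldsymbol x)+K_3\eta^2 .$$
4. Check that $n\ge n_0$, that the four blocks of Step 1 are admissible, that at least half of the residuals in $B_3$ lie in $[-K,K]$, and that
$$\|\widehat f'\|_\infty\le K,\qquad \widehat f(v)\ge1/K,\qquad v-u\le K .$$

If a check fails or $|S|>a_0$, use $\mathcal C^{\rm def}$. Otherwise draw $\xi\sim q$ independently and set
$$\mathcal C_n^{NP}(\boldsymbol x)=\widetilde m(\boldsymbol x)-\eta\xi+\big[u,\ v+S/\widehat f(v)\big].$$

**Definition 2.** A distribution $G\in\mathcal G$ is *regular* if it has a Lipschitz density $g$ and a unique shortest interval $[u^*,v^*]$ of mass $1-\alpha$, and if $g$ is continuously differentiable near $u^*$ and $v^*$, with $g(u^*)>0$ and $g'(u^*)\ne g'(v^*)$.

Examples are the normal, Laplace, centered log-normal and finite-variance $t$-distributions.

**Theorem 1.** *Assume (A1) and (A2), and let the learner be arbitrary.*

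*(i) For every $K\ge1$, the interval $\mathcal C_n^{NP}$ is type-III valid for $\mathcal G$.*

*(ii) If $G$ is regular, there is $K_0=K_0(G,\alpha,L)$ such that, for $K\ge K_0$,*
$$\mathcal E_n(m,G)\le C\big(\mathcal R_n+n^{-2s/(s+p)}+n^{-2/3}\log^2n\big).$$
*The constant $C$ does not depend on $n$, $m$ or the learner. For $p>2s$ the last term can be omitted.*

Regularity and the choice of $K$ matter only for the length.

**Remark 1.** Let $p>2s$. Suppose that $m$ also has smoothness $t\in(s,\,sp/(p-s)]$ and that the learner attains the risk $n^{-2t/(2t+p)}$. Then the excess length is at most of this order, while coverage still holds on all of $\Sigma(s,L)$.

## 3. Lower Bounds on Interval Length

In this section the design is uniform. The bounds apply to all randomized measurable prediction sets, with length read as Lebesgue measure.

**Theorem 2.** *(i) If $\mathcal C_n$ is type-III valid for the single distribution $N(0,1)$, then*
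$$\mathcal E_n(0,N(0,1))\ge c\,n^{-2s/(s+p)}$$
*for all large $n$, where $c=c(\alpha,s,L,p)>0$.*

*(ii) Let $s\le p<2s$ and*
$$\kappa=\frac{4s(2s+p)}{4s^2+8sp+p^2},\qquad\text{so that}\quad\kappa<\frac{2s}{s+p}.$$
*Fix $\kappa'>\kappa$ and $C<\infty$. For all large $n$, no $\mathcal C_n$ that is type-III valid for $\mathcal G$ satisfies*
$$\mathcal E_n(m,N(0,1))\le C\big(\|m\|_2^2+n^{-\kappa'}\big)\qquad\text{for all }m\in\Sigma(s,L).\tag{1}$$

Call a remainder $\psi_n$ *attainable for* $\mathcal G'$ if every learner admits intervals that are type-III valid for $\mathcal G'$ and satisfy $\mathcal E_n(m,N(0,1))\le C(\mathcal R_n+\psi_n)$ uniformly in $n$ and $m$. The learner $\widehat m\equiv0$ has risk $\|m\|_2^2$, so the results combine as follows.

**Corollary 1.** *Let $p\ge s$. The best attainable remainder for $\mathcal N$ has order $n^{-2s/(s+p)}$. For $\mathcal G$ the situation is as follows.*

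| Dimension | Best attainable remainder for $\mathcal G$ |
|---|---|
| $p>2s$ | of the same order as for $\mathcal N$ |
| $p=2s$ | of the same order up to a factor $\log^2n$ |
| $s\le p<2s$ | polynomially larger: no exponent above $\kappa$ is attainable |

**Remark 2.** The error distributions behind Theorem 2(ii) have smooth densities. Even $n$ directly observed errors could not distinguish them from $N(0,1)$ asymptotically. A preliminary test of normality therefore cannot close the gap.

## 4. Random Forest Regression

Let $\widehat m=m_{N,M}$ be a forest of $M$ conditionally iid trees, and let $m_{N,\infty}$ be its infinite version. Let $V_N$ be the expected variance of one tree's prediction, given the data and the test point. Then $\mathcal R_n=\mathbb E(m_{N,\infty}(\boldsymbol X_0)-m(\boldsymbol X_0))^2+V_N/M$; see [18].

**Corollary 2.** *Assume (A1) and (A2). The interval $\mathcal C_n^{NP}$ built from a Random Forest is type-III valid for $\mathcal G$, for every $M$ and all tuning parameters. Suppose in addition that $G$ is regular, $K\ge K_0$, the infinite forest is $L_2$-consistent and $V_N/M\to0$. Then $\mathbb E|\mathcal C_n^{NP}(\boldsymbol X_0)|\to\ell(G)$, and for every $\boldsymbol x$,*
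$$\mathbb P[m(\boldsymbol x)+\epsilon_0\in\mathcal C_n^{NP}(\boldsymbol x)\mid\mathcal D_n]\xrightarrow{\ \mathbb P\ }1-\alpha .$$

The last statement is asymptotic type-IV validity. Only $L_2$-consistency of the forest is required, which is the kind established for additive models in [19]. The finite-$M$ bias discussed in [2] enters the length but not the type-III guarantee.

## 5. Conclusions

Exact coverage at every test point needs neither a consistent learner nor a model for the errors, provided a smoothness bound is known. For $p>2s$ it costs the same order of length as under Gaussian errors. For Lipschitz regression functions this covers every $p\ge3$, and $p=2$ up to logarithms. For $p=1$ the Gaussian remainder is $n^{-1}$, while no exponent above $12/13$ is attainable non-parametrically.

For $s\le p<2s$ the optimal non-parametric exponent is only located in $[2/3,\kappa]$, and the case $p<s$ is not settled. The bounds concern expected length, and the realized length may fluctuate on a larger scale. The constants are not optimized, and no simulations are reported.

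## Supplement: Proofs

Throughout, $\|\cdot\|$ is an $L_2$-norm, and $c,C$ are positive constants that may change from line to line. They may depend on $(\alpha,s,L,p,c_X)$, in S.3 and S.4 on $K$, and on $G$ only in length bounds.

### S.1. Preliminaries

In S.1–S.4, condition on the trained learner and put $\Delta=m-\widetilde m\in\Sigma(s,2L)$. Clipping and projection onto a closed convex set containing $m$ do not increase the error. Hence $\mathbb E\|\Delta\|^2\le c_X\mathcal R_n$ once the conditioning is removed.

The default interval covers whenever $\epsilon_0$ lies in the range of its $k_0$ errors. Its coverage is therefore at least $1-2/(k_0+1)\ge1-\alpha/2$. It is independent of the other blocks and has bounded expected length. It thus suffices to treat large $n$.

**Lemma 1.** *For either choice of $\tau$, one has $1/k\le C\tau$, and a block is admissible with probability at least $1-C/n$. In that case $w_i$ vanishes outside the cube of $\boldsymbol X_i$, $|w_i|\le C/k$, and*
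$$\Big|\sum_iw_i(\boldsymbol x)f(\boldsymbol X_i)-f(\boldsymbol x)\Big|\le CL'\tau\qquad\text{for all }f\in\Sigma(s,L').$$

*Proof.* One has $k\ge cn\tau^{p/s}\ge c/\tau$, which grows like a power of $n$. By (A1), the expected count and all eigenvalues of the expected Gram matrix have order $k$. Bernstein's concentration inequality, applied entrywise, bounds the failure probability by $Ch^{-p}e^{-ck}\le C/n$. The least squares formula gives the bound on $w_i$. The weights reproduce the Taylor polynomial of $f$ at $\boldsymbol x$, whose error on the cube is at most $CL'h^s$. ∎

### S.2. Proof of Proposition 1

Condition on the features, with $B_1$ admissible, and write $\Delta$ for $\Delta(\boldsymbol x)$. Then $U\sim N(\Delta+\beta,\sigma^2\nu)$ with $|\beta|\le b$ and $\nu\le C\tau$. The coverage argument holds for arbitrary $\Delta$ and $b$, so rescale to $\sigma=1$.

The variable $N\widehat\sigma^2$ is noncentral $\chi^2_N$. Replacing it by a central one can only reduce coverage. With $e=(\Delta+\beta)^2+b^2\ge\Delta^2/2$, one then has
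$$\mathbb EQ=1+\lambda e,\qquad \operatorname{Var}Q\le 2/N+\lambda^2(2\nu^2+4\nu e).$$

Let $H_\Delta$ be the distribution function of $(\epsilon_0+\Delta)^2$ and $t_\Delta\ge z^2$ its $(1-\alpha)$-quantile. As a function of $\Delta$, the quantile is smooth, even and at most $(z+|\Delta|)^2$. So $t_\Delta\le z^2+C_1\Delta^2$. Take $\lambda=(2C_1+5)/z^2$. Then
$$t_1:=z^2(1+a)\mathbb EQ\ge t_\Delta+z^2a+5e .$$

Suppose first that $e$ exceeds a large constant $e_0$. For large $n$, Chebyshev's inequality gives $z^2Q\ge5e/2$ with probability at least $1-\alpha/2$. Also $|\epsilon_0|\le\sqrt{5e/2}-\sqrt{2e}$ with probability at least $1-\alpha/2$. Together these events imply coverage.

If $e\le e_0$, then $(\Delta,t_1)$ lies in a compact set with $t_1\ge z^2$. Hence
$$H_\Delta(t)\ge H_\Delta(t_1)+H_\Delta'(t_1)(t-t_1)-C(t-t_1)^2\qquad\text{for all }t\ge0 .$$
The coverage is therefore at least $1-\alpha+c(a+e)-C(n^{-1}+\nu^2+\nu e)$. This is at least $1-\alpha$ for large $K$ and $n$.

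In the original scale, $\mathbb EQ\le\sigma^2+C(\|\Delta\|^2+\Delta(\boldsymbol x)^2+\tau^2)$. Jensen's inequality and integration over $\boldsymbol x$ give the length bound. ∎

### S.3. Proof of Theorem 1(i)

Put $\Gamma(t)=\mathbb E\arctan(\epsilon_0+t)$ and $d=\Gamma\circ\Delta-\int\Gamma\circ\Delta$. Each derivative of $\Gamma$ is bounded uniformly in $G$. Thus $\Gamma\circ\Delta\in\Sigma(s,C)$ for every $G$. Since $0<\Gamma'\le1$, also $\|d\|\le\|\Delta\|$.

**Lemma 2.** *Condition on the features of $B_1,B_2,B_5,B_6$, and let these blocks be admissible.*

*(a) With probability at least $1-C/n$,*
$$c(\|d\|^2+\tau^2)\le\widehat V_++\tau^2\le C(\|d\|^2+\tau^2).$$

*(b) For every $\boldsymbol x$,*
$$|\mathbb E\widehat D(\boldsymbol x)-d(\boldsymbol x)^2|\le \tfrac12d(\boldsymbol x)^2+C\tau^2,\qquad\operatorname{Var}\widehat D(\boldsymbol x)\le C(\tau^2+\tau d(\boldsymbol x)^2).$$

*Proof.* Write $\widehat d_j=d_j+e_j$ with $d_j=\mathbb E\widehat d_j$. Lemma 1 gives $\|d_j-d\|_\infty\le C\tau$ and $\operatorname{Var}e_j(\boldsymbol x)\le C\tau$. Part (b) follows by independence.

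For fixed $f\in L_2$, the Cauchy–Schwarz inequality on each cube gives $\sum_i\langle f,w_i\rangle^2\le C\|f\|^2/n$. By Hoeffding's inequality, $|\langle f,e_j\rangle|\le C\|f\|\sqrt{\log n/n}$ with probability at least $1-1/n$. Moreover $\sum_i\|w_i\|^2\le C\tau$. The bounded differences inequality therefore gives $\|e_1\|\le C\sqrt{\tau\log n}$ with probability at least $1-1/n$.

Apply these bounds to
$$\widehat V=\langle d_1,d_2\rangle+\langle d_2,e_1\rangle+\langle d_1+e_1,e_2\rangle,$$
conditioning on $B_1$ in the last term. Since $n\tau^3\ge\log^3n$, the result is $|\widehat V-\|d\|^2|\le C\tau(\|d\|+\tau)$. This implies (a). ∎

Let $P_R$ be the law of a residual, $P_N$ its empirical version on $B_3$, and $\bar f=q_\eta*P_R$. Bernstein's inequality for band-limited functions [20, Chapter 11] states that a bounded function $H$ with spectrum in $[-1/\eta,1/\eta]$ satisfies
$$\|H'\|_\infty\le\|H\|_\infty/\eta.\tag{2}$$

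**Lemma 3.** *For large $n$ there is an event, determined by $B_3$ and of probability at least $1-C/n$, on which the following holds for all $\eta\ge\tau$.*

*(a) For every interval $I$, $|P_N(I)-P_R(I)|\le\tau$ and $|\int_I(\widehat f-\bar f)|\le\tau$.*

*(b) If $\min(\|\widehat f'\|_\infty,\|\bar f'\|_\infty)\le K$, then $\|\widehat f-\bar f\|_\infty\le\tau$ and $\|\widehat f'-\bar f'\|_\infty\le1$.*

*Proof.* By the relative deviation inequalities of Vapnik and Chervonenkis [21, Theorem 5.1], with the stated probability all intervals satisfy
$$|P_N(I)-P_R(I)|\le C\big(\sqrt{P_R(I)\log n/n}+\log n/n\big).$$
This gives the first claim in (a). Averaging over translates gives the second.

Let $Z$ be the distribution function of $P_N-P_R$. Integration by parts yields
$$(\widehat f-\bar f)(y)=\eta^{-1}\int q'(t)\{Z(y-\eta t)-Z(y)\}\,dt .$$
Since $q\ge c$ on $[-1,1]$, an interval of length $\eta|t|$ has $P_R$-mass at most $C(1+|t|)\eta\|\bar f\|_\infty$. Hence
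$$\|\widehat f-\bar f\|_\infty\le C\big(\sqrt{\|\bar f\|_\infty\varepsilon_n}+\varepsilon_n\big),\qquad \varepsilon_n=\frac{\log n}{n\tau}=o(\tau^2).$$
A $K$-Lipschitz density is bounded by $\sqrt K$. In either case of (b), the display therefore shows that $\|\bar f\|_\infty\le C$, and then that $\|\widehat f-\bar f\|_\infty\le\tau$. Inequality (2) gives the bound on the derivative. ∎

Let $\mathcal A$ be the event that Lemma 3 holds and that, if the four blocks are admissible, Lemma 2(a) holds too. Then $\mathbb P(\mathcal A)\ge1-C/n$. Condition on $B_1,B_2,B_3$ and the features of $B_5,B_6$.

It suffices to show that the conditional coverage on $\mathcal A$ is at least $1-\alpha+\tau^2$, because $\tau^2\ge C/n$ for large $n$. This is clear if a check in Step 4 fails. Assume from now on that all checks pass.

**Step 1: the smoothed error density is Lipschitz.** The check on the residuals and Lemma 3(a) give $G([-K-2L,K+2L])\ge1/4$. Hence $\Gamma'\ge c$ on $[-2L,2L]$. Choose $t_0$ in this range with $\Gamma(t_0)=\int\Gamma\circ\Delta$, and put $\delta=\Delta-t_0$. Then $|\delta|\le C|d|$ pointwise. By Lemma 2(a), $K_1$ can be fixed so that
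$$\eta\ge\tau,\qquad \mathbb E\delta(\boldsymbol X_0)^2\le\eta^2/4 .$$

Let $f$ and $F$ be the density and distribution function of $\epsilon_0+t_0+\eta\xi$. Then $\bar f(y)=\mathbb Ef(y-\delta(\boldsymbol X_0))$. The function $f'$ is bounded and band-limited, so (2) gives
$$\|\bar f'-f'\|_\infty\le\tfrac\eta2\|f''\|_\infty\le\tfrac12\|f'\|_\infty .$$
Together with Lemma 3(b), this yields $\|f'\|_\infty\le2\|\bar f'\|_\infty\le2K+2$, whatever $G$ is. Consequently $\|f-\widehat f\|_\infty\le C\eta$.

**Step 2: expansion of the coverage.** A shortest interval has maximal mass among its translates, so $\widehat f(u)=\widehat f(v)$. Thus $|f(u)-f(v)|\le C\eta$. Put $\pi=\int_u^v\bar f$. Taylor's formula gives $\pi=F(v)-F(u)+O(\eta^2)$.

With $T=S/\widehat f(v)$, the coverage of the non-default interval given $S$ is at least
$$F(v+T-\delta(\boldsymbol x))-F(u-\delta(\boldsymbol x))\ge\pi+S-A\big(S^2+d(\boldsymbol x)^2+\eta^2\big).$$
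Here the cross terms $\eta|T|$ and $\eta|\delta(\boldsymbol x)|$ have been bounded by squares. The constant $A$ does not depend on $K_2$, $K_3$ or $a_0$.

Write $S=\theta+W$ with $\theta=1-\alpha-\pi$. Lemma 3(a) gives $|\theta|\le\tau\le\eta$. So the coverage minus $1-\alpha$ is at least
$$W-2AW^2-3A\big(d(\boldsymbol x)^2+\eta^2\big).\tag{3}$$

**Step 3: choice of constants.** One has $W=\pi-\widehat\pi+K_2\widehat D(\boldsymbol x)+K_3\eta^2$, and $\widehat\pi$ is unbiased for $\pi$ with variance at most $1/N$. Put $\mu=\mathbb EW$, $K_2=24A$ and $A'=\max\{2A,1/(2\alpha)\}$. By Lemma 2(b), one can take $K_3\ge\max(K_2,8)$ and then $n_0$ so large that
$$\mu\ge\tfrac12\big(K_2d(\boldsymbol x)^2+K_3\eta^2\big),\qquad \operatorname{Var}W\le C\big(\tau^2+\tau d(\boldsymbol x)^2\big)\le\frac{\mu}{4A'} .$$
Set $a_0=\min\{1/(16A'),(1-\alpha)K^{-3/2}\}$. Since $v-u\ge(1-\alpha)/\sqrt K$, the non-default interval is nonempty.

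Expression (3) is at least $W-A'W^2-\mu/4$. This quantity never exceeds $\alpha/2$, so it also bounds the coverage surplus from below when $\mathcal C^{\rm def}$ is used. If $\mu\le1/(4A')$, its expectation is
$$\tfrac34\mu-A'\mu^2-A'\operatorname{Var}W\ge\mu/4\ge\tau^2 .$$

If $\mu>1/(4A')$, then $|S|\le a_0$ implies $W\le\mu/2$ once $\tau\le a_0$. By Chebyshev's inequality, this has probability at most $C\tau\le\alpha/2$. The coverage is then at least $(1-\alpha/2)^2\ge1-\alpha+\tau^2$. ∎

### S.4. Proof of Theorem 1(ii) and Corollary 2

Write $g^*=g(u^*)=g(v^*)$. Take $K_0$ larger than $\operatorname{Lip}(g)+1$, $\ell(G)$ and $1/g^*$, and such that $G([2L-K_0,K_0-2L])\ge3/4$.

Put $r^2=\|\Delta\|^2+\tau^2$. The non-default interval has bounded length. The default interval has bounded expected length and is independent of the decision to use it. One may therefore assume that $r$ is below a small constant, and discard events of probability $O(r^2)$. In particular, work on $\mathcal A$ with admissible blocks, and condition as in S.3.

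Lemma 2(a) gives $\eta\le Cr$. The function $\bar f$ is the density of $\epsilon_0+\Delta(\boldsymbol X_0)+\eta\xi$, so $\|\bar f'\|_\infty\le\operatorname{Lip}(g)$. By Lemma 3,
$$\|\widehat f'\|_\infty\le K,\qquad \|\widehat f-g\|_\infty\le Cr,\qquad \sup_I\Big|\int_I\widehat f-G(I)\Big|\le Cr .\tag{4}$$

As $r\to0$, it follows from (4) and $g^*>0$ that $v-u\le\ell(G)+o(1)$ and $G([u,v])\to1-\alpha$. The pairs $(u,v)$ thus stay in a compact set, and each limit point is a shortest interval for $G$. By uniqueness, $(u,v)$ is arbitrarily close to $(u^*,v^*)$ for small $r$. Hence all checks of Step 4 pass.

The map $(u,v)\mapsto(g(v)-g(u),G([u,v]))$ has Jacobian determinant $g^*(g'(v^*)-g'(u^*))\ne0$ at $(u^*,v^*)$. By (4), its value at $(u,v)$ is within $Cr$ of $(0,1-\alpha)$. The inverse function theorem gives $|u-u^*|+|v-v^*|\le Cr$.

Two Taylor expansions now yield
$$G([u,v])=1-\alpha+g^*(v-u-\ell(G))+O(r^2),\qquad \pi=G([u,v])+O(r^2).$$
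In the second, the linear term is $(g(u)-g(v))\mathbb E\Delta(\boldsymbol X_0)=O(r^2)$. Since $|\theta|\le r$ and $\widehat f(v)=g^*+O(r)$, one obtains $v-u=\ell(G)-\theta/\widehat f(v)+O(r^2)$. The non-default interval therefore has length
$$\ell(G)+W/\widehat f(v)+O(r^2).$$

Lemma 2(b) gives $|\mathbb EW|+\mathbb EW^2\le C(d(\boldsymbol x)^2+r^2)$. The event $|S|>a_0$ implies $|W|>a_0/2$, so using the default there changes the expected length by at most $C\,\mathbb EW^2$. Integrate over $\boldsymbol x$, use $\|d\|\le\|\Delta\|$, and average over the learner. This gives $|\mathcal E_n(m,G)|\le C(\mathcal R_n+\tau^2)$ and proves Theorem 1(ii).

For Corollary 2, suppose $\mathcal R_n\to0$. The ball $\Sigma(s,2L)$ is compact in the supremum norm, so $\|\Delta\|_\infty\to0$ in probability. Then $d(\boldsymbol x)$, $\eta$ and $S$ tend to zero in probability. The endpoints of the interval therefore converge to $m(\boldsymbol x)+u^*$ and $m(\boldsymbol x)+v^*$, and continuity of $G$ gives the claim. ∎

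### S.5. Proof of Theorem 2(i)

Fix $\boldsymbol x_0$. Under standard normal errors, write $\mathcal E(m,\boldsymbol x_0)=\mathbb E_m|\mathcal C_n(\boldsymbol x_0)|-2z$, which may be assumed finite. Let $\mathbb P_0$ correspond to $m=0$, including any randomization. Norms of random variables are taken in $L_2(\mathbb P_0)$. Put
$$e=\mathbf 1_{\mathcal C_n(\boldsymbol x_0)}-\mathbf 1_{[-z,z]},\qquad Z=\int|e(y)|\exp(-|y|)\,dy .$$

**Lemma 4.** *For a valid set under standard normal errors, the coverage at $\boldsymbol x_0$ is at most $1-\alpha+\phi(z)\mathcal E(m,\boldsymbol x_0)$. In particular $\mathcal E(m,\boldsymbol x_0)\ge0$. Moreover $\|Z\|^2\le C\,\mathcal E(0,\boldsymbol x_0)$.*

*Proof.* One has
$$\phi(z)\int e-\int e\phi=\int|e|\,|\phi-\phi(z)|=:I\ge0 .$$
Translating by $m(\boldsymbol x_0)$ and taking expectations gives the first claim. Validity at $m=0$ gives $\mathbb E_0I\le\phi(z)\mathcal E(0,\boldsymbol x_0)$.

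Since $|\phi(y)-\phi(z)|\ge c\min(||y|-z|,1)$, one has $Z\le4t+I/(ct)$ for $0<t\le1$. Also $Z\le2$. Hence $Z^2\le CI$. ∎

Fix a smooth $\varphi:\mathbb R^p\to[0,1]$ that equals one on $[-\frac12,\frac12]^p$ and vanishes outside $(-1,1)^p$. Put $h=n^{-1/(s+p)}$, $\theta=ch^s$ and $f=\theta\varphi((\cdot-\boldsymbol x_0)/h)$, so that $\pm f\in\Sigma(s,L)$. Let $L_\pm$ be the corresponding likelihood ratios of the sample with respect to $\mathbb P_0$.

One has $n\int f^2\le C\theta$ and, for signs $\sigma,\sigma'$,
$$\mathbb E_0L_\sigma L_{\sigma'}=\Big(\int\exp(\sigma\sigma'f^2)\Big)^n=\exp\Big(\sigma\sigma'n\int f^2+O(\theta^3)\Big).$$
Thus $\|L_\pm\|\le C$ and $\|\frac12(L_++L_-)-1\|\le C\theta$.

The interval $[-z,z]$ has coverage at most $1-\alpha-c\theta^2$ under $\pm f$. Validity therefore requires
$$c\theta^2\le\frac12\sum_\pm\mathbb E_0\Big[L_\pm\int e(y)\phi(y\mp\theta)\,dy\Big]\le\mathbb E_0\int e\phi+C\theta\|Z\| .$$
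By Lemma 4, the right side is at most $C\{\mathcal E(0,\boldsymbol x_0)+\theta\,\mathcal E(0,\boldsymbol x_0)^{1/2}\}$. Hence $\mathcal E(0,\boldsymbol x_0)\ge c\theta^2$ for every $\boldsymbol x_0$. ∎

### S.6. Proof of Theorem 2(ii)

Suppose that (1) holds for infinitely many $n$. The proof places a narrow perturbation of the error density at the upper endpoint. Its sign is tied to a small bump of $m$ at the test point, so that coverage is lost for either sign. A second, coarser random component of $m$ hides the perturbation from the rest of the sample.

**Step 1: scales.** Decreasing $\kappa'$ weakens (1), so assume $\kappa<\kappa'<2s/(s+p)\le1$. Put
$$\tau=n^{-\kappa'/2},\qquad b=(n\tau)^{-s/p},\qquad J=\tau/b .$$
Then $1\le J\le n$ and $n\tau^2\ge1$. Moreover
$$n\tau^3J^{4+p/s}=n^{2+4s/p}\,\tau^{8+4s/p+p/s}$$
is a negative power of $n$, precisely because $\kappa'>\kappa$.

For a small $\gamma>0$, set
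$$\Lambda=n^\gamma,\qquad \eta=\Lambda\tau,\qquad w=\Lambda^2\tau,\qquad\rho=\Lambda^5J\tau .$$
Let $h_1=C_1w^{1/s}$, $h_2=C_1b^{1/s}$ and $k_i=nh_i^p$. Then $k_2\asymp1/\tau$ and $k_1\asymp(\Lambda^2J)^{p/s}/\tau$. Choose $\gamma$ so small that
$$\Xi:=nk_1\rho^2\eta^2J^2\asymp\Lambda^{12+2p/s}\,n\tau^3J^{4+p/s}\longrightarrow0 .$$
Since $k_1\eta\ge c$, $nw^2\ge1$, $n\eta\ge1$ and $w^2\le\rho\eta$, it follows that
$$nk_1w^4,\quad k_1w^2,\quad n\rho^2\eta,\quad k_1\rho^2\eta J^2\quad\text{are all }O(\Xi).\tag{5}$$
Also $b\le\eta\le w\le\rho\to0$ and $w^2=o(\rho b)$.

**Step 2: the prior.** Let $\zeta_j$, $j\in\mathbb Z^p$, be iid with a symmetric $C^\infty$ density supported in $[-1,1]$. Let $\sigma_j$ be independent uniform signs. The prior $\Pi$ is the law of $m=m_1+m_2$, where
$$m_1(\boldsymbol x)=w\sum_j\zeta_j\varphi(\boldsymbol x/h_1-j),\qquad m_2(\boldsymbol x)=b\sum_j\sigma_j\varphi(\boldsymbol x/h_2-2j).$$
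For large $C_1$, every realization lies in $\Sigma(s,L)$ and satisfies $\|m\|_\infty\le Cw$.

The points at which one of the bumps of $m_2$ equals one form a set of measure at least $c$. By (1), nonnegativity of $\mathcal E$ and Markov's inequality, this set contains a point $\boldsymbol x_0$ with
$$\mathcal E(0,\boldsymbol x_0)\le C\tau^2,\qquad \mathbb E_\Pi\,\mathcal E(m,\boldsymbol x_0)\le Cw^2 .\tag{6}$$
Write $m_2(\boldsymbol x_0)=\sigma b$. Let $\omega$ consist of $\sigma$ and the boundedly many $\zeta_j$ that enter $m_1(\boldsymbol x_0)$.

Choose an integer $R\ge3$ with $\gamma R\ge10$. Let $u_0\in C_c^\infty(\mathbb R)$ equal one on $[-1,1]$ and have vanishing moments of orders $0,\dots,R-1$. Put $u(y)=\rho u_0(y/\eta)$, and pair $m$ with the error density
$$g(y)=\phi(y)+\sigma u\big(y-z+m_1(\boldsymbol x_0)\big).$$
For large $n$ this is a density with mean zero and variance one. Under $(m,g)$, the test response has density
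$$\phi(y-m(\boldsymbol x_0))+\sigma u(y-z-\sigma b).$$

Let $\mathcal L$ and $\mathcal L^\circ$ be the likelihood ratios of the sample under $(m,g)$ and $(m,\phi)$, with respect to $\mathbb P_0$.

**Step 3: likelihood bounds.** The claim is that
$$\|\mathbb E_\Pi\mathcal L^\circ\|\le C,\qquad \|\mathbb E_\Pi[\sigma\mathcal L^\circ]\|=o(1/J),\tag{7}$$
$$\sup_\omega\|\mathbb E_\Pi[\mathcal L-\mathcal L^\circ\mid\omega]\|=o(1/J),\qquad\|\mathbb E_\Pi[\mathcal L-\mathcal L^\circ]\|=o(\rho/J).\tag{8}$$

Let primes denote an independent draw from $\Pi$. Put $t(\boldsymbol x)=z+m(\boldsymbol x)-m_1(\boldsymbol x_0)$ and
$$\mathsf a=\int\{\exp(mm')-1\},\qquad D(\boldsymbol x)=\int\frac{u(y-t(\boldsymbol x))\,u(y-t'(\boldsymbol x))}{\phi(y)}\,dy,\qquad\mathsf d=\int D .$$
Then $|D|\le C\rho^2\eta$, so $n|\mathsf d|\to0$ by (5). Also $\mathbb E_0\mathcal L^\circ\mathcal L^{\circ\prime}=(1+\mathsf a)^n$.

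The inner product of the two perturbed one-observation likelihood ratios equals $1+\mathsf a+\sigma\sigma'\mathsf d$ plus two cross terms. Each cross term integrates a translate of $u$ against a smooth function such as $\exp(ym'-m'^2/2)$. By the vanishing moments it is $O(\eta^R)=O(n^{-10})$. The same applies when only one ratio is perturbed. Consequently
$$\mathbb E_0(\mathcal L-\mathcal L^\circ)(\mathcal L'-\mathcal L^{\circ\prime})=n\sigma\sigma'\mathsf d\,(1+\mathsf a)^{n-1}+O\big((n^2\mathsf d^2+n^{-9})\exp(n|\mathsf a|)\big).\tag{9}$$

*Distant points.* Call $\boldsymbol x$ *far* if $\|\boldsymbol x-\boldsymbol x_0\|_\infty>2h_1$. For such a point there is $j$ with $\varphi(\boldsymbol x/h_1-j)=1$ and $\varphi(\boldsymbol x_0/h_1-j)=0$. Thus $t(\boldsymbol x)$ equals $w\zeta_j$ plus terms free of $\zeta_j$. For smooth $\Psi$ and any $y$, the vanishing moments give
$$\Big|\int u_0\big((y-w\zeta)/\eta\big)\Psi(\zeta)\,d\zeta\Big|\le C\Lambda^{-R}\|\Psi^{(R)}\|_\infty .$$
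Take for $\Psi$ the density of $\zeta_j$, either alone or multiplied by $(1+\mathsf a)^{n-1}$. The derivatives of $n\mathsf a$ with respect to $\zeta_j$ are $O(k_1w^2)=o(1)$. Hence, for far $\boldsymbol x$,
$$|\mathbb E_{\zeta_j}D(\boldsymbol x)|\le Cn^{-10},\qquad\big|\mathbb E_{\zeta_j}[D(\boldsymbol x)(1+\mathsf a)^{n-1}]\big|\le Cn^{-10}\,\mathbb E_{\zeta_j}\exp(n|\mathsf a|).\tag{10}$$

*Moment bounds.* Condition on arbitrary values of $\omega,\omega'$. Split $\int mm'$ and $\mathsf d$ over a grid of cubes of side $h_1$. The summands are bounded by $Cw^2h_1^p$ and $C\rho^2\eta h_1^p$, respectively. They fall into boundedly many groups, each consisting of independent variables.

Apart from boundedly many cubes near $\boldsymbol x_0$, the summands of $\int mm'$ are centered, and those of $\mathsf d$ have total mean $O(n^{-10})$ by (10). Apply Hoeffding's inequality within groups and Hölder's inequality across groups. Using $\mathsf a=\int mm'+O(w^4)$ and (5), one obtains
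$$\mathbb E\exp(2n|\mathsf a|)\le C,\qquad(\mathbb E\,\mathsf d^4)^{1/2}\le C\rho^4\eta^2h_1^p .$$
This proves the first part of (7).

Let $\mathsf d_0$ be the integral of $D$ over the points that are not far, and put $H=n\mathsf d_0(1+\mathsf a)^{n-1}$. By (10) and the moment bounds, the conditional expectation of (9) equals
$$\sigma\sigma'\,\mathbb E[H\mid\omega,\omega']+O(nk_1\rho^4\eta^2+n^{-9}).\tag{11}$$
Since $n|\mathsf d_0|\le Ck_1\rho^2\eta$ and $n\rho^2\eta\to0$, this is $O(k_1\rho^2\eta+n^{-9})$, which is $o(J^{-2})$ by (5). Taking $\omega=\omega'$ proves the first part of (8).

*Averaging over the signs.* Regard $\sigma,\sigma'$ as variables in $[-1,1]$ inside $m,m'$, with derivatives $\partial,\partial'$. Varying them changes $n\mathsf a$ by $o(1)$. For any smooth $\Psi$,
$$\Big|\tfrac14\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\Psi(\sigma,\sigma')\Big|\le\sup|\partial\partial'\Psi| .$$
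The signs affect $m$ and $m'$ only on a cube of volume $O(h_2^p)$. Therefore
$$n|\partial\mathsf a|\le Ck_2bw,\quad n|\partial\partial'\mathsf a|\le Ck_2b^2,\quad n|\partial\mathsf d_0|\le Ck_2\rho^2b,\quad n|\partial\partial'\mathsf d_0|\le Ck_2\rho^2b^2/\eta,$$
and likewise with $\partial'$ in place of $\partial$.

For $\Psi=(1+\mathsf a)^n$ this gives
$$\|\mathbb E_\Pi[\sigma\mathcal L^\circ]\|^2\le Cb^2(k_2+k_2^2w^2)\le CJ^{-2}(\tau+w^2),$$
which completes (7). For $\Psi=H$ it gives
$$|\mathbb E[\sigma\sigma'H]|\le C\rho^2b^2\Big\{\frac{k_2}\eta+k_2^2w+k_1\eta(k_2+k_2^2w^2)\Big\}\le C\frac{\rho^2}{J^2}\Big\{\frac1\Lambda+w+k_1w^2\Big\}.$$
The remainder in (11) is $O(\Xi\rho^2/J^2+n^{-9})=o(\rho^2/J^2)$. This completes (8).

**Step 4: the contradiction.** Averaged over $\Pi$, the coverage under $(m,g)$ is at least $1-\alpha$. Under $(m,\phi)$ it is at most $1-\alpha+Cw^2$, by Lemma 4 and (6). Subtract the second from the first, and split the indicator of $\mathcal C_n(\boldsymbol x_0)$ as $\mathbf 1_{[-z,z]}+e$.

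Since $u=\rho$ on $[-b,b]$, the first summand contributes
$$\mathbb E_\Pi\Big[\sigma\int_{-\infty}^{-\sigma b}u(y)\,dy\Big]=-\rho b .$$
Therefore
$$\rho b-Cw^2\le T_1+T_2,\tag{12}$$
where
$$T_1=\mathbb E_0\mathbb E_\Pi\Big[(\mathcal L-\mathcal L^\circ)\int e(y)\phi(y-m(\boldsymbol x_0))\,dy\Big],$$
$$T_2=\mathbb E_0\mathbb E_\Pi\Big[\sigma\mathcal L\int e(y)u(y-z-\sigma b)\,dy\Big].$$

Lemma 4 and (6) give $\|Z\|\le C\tau$. In $T_1$, the value $m(\boldsymbol x_0)$ is determined by $\omega$, and $|\phi(y-m(\boldsymbol x_0))-\phi(y)|\le Cw\exp(-|y|)$. The Cauchy–Schwarz inequality and (8) yield
$$|T_1|\le C\tau\{o(\rho/J)+w\,o(1/J)\}=o(\rho b).$$

In $T_2$, one has $|\int e(y)u(y-z)\,dy|\le C\rho Z$, and the shift by $\sigma b$ changes this integral by at most $C\rho(b/\eta)Z$. By (7), (8) and $\mathcal L\ge0$,
$$|T_2|\le C\tau\rho\,\|\mathbb E_\Pi[\sigma\mathcal L]\|+C\frac{\tau\rho b}{\eta}\|\mathbb E_\Pi\mathcal L\|=o(\rho b).$$
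Since $w^2=o(\rho b)$, this contradicts (12). ∎
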